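# The Noise Threshold for Quantum Advantage in Stochastic Quantum Hamiltonian Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Quantum Hamiltonian Descent (SQHD) aims at quantum global search for the per-step cost of stochastic gradient descent, but its gradient noise also causes decoherence. We locate the noise level at which SQHD becomes classical. Consider $L$-smooth objectives in $d$ dimensions, the momentum schedule with learning rate $\eta$, and Gaussian gradient noise of variance $\sigma^2$ per coordinate. The transition is governed by
$$\Lambda_*=\frac{L\sqrt d}{\max\{\sigma\sqrt\eta,\ \sigma^2\eta^2\}}.$$
If $\Lambda_*\ll1/\log d$, SQHD has almost the same output distribution as classical stochastic gradient descent with momentum on every such objective. If $\Lambda_*\ge\log^3d$, there are objectives that SQHD minimizes with constant probability and that require superpolynomially many classical queries. For $\eta^3\sigma^2\ge1$ and $\log^3d\le\Lambda_*\le d$, the classical query cost of reproducing SQHD is $\exp\tilde\Theta(\Lambda_*)$. With polynomially many restarts, no polynomial noise level removes the advantage: SQHD then has a $2^{\Omega(d)}$ oracle separation from all classical algorithms, and it factors integers by minimizing explicit smooth functions.

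## I. Introduction

Quantum Hamiltonian Descent (QHD) minimizes a function by using it as the potential of a damped quantum particle [2]. If the function is an average over data, every step reads the whole dataset. Peng, Chen, Sun and Zhou [1] avoid this cost in SQHD by applying one random component per step. They analyze convex objectives, and report non-convex experiments in which SQHD outperforms stochastic gradient descent with momentum (SGDM). They leave open whether SQHD can be separated from classical optimizers, and how much randomness its global search tolerates. The effect of dephasing caused by sampling is also left open in [3].

Earlier results point in both directions. Leng, Wu, Wu and Zheng [4] prove a subexponential oracle separation for noiseless QHD. By the qDRIFT principle [5], one expects it to persist when the learning rate is so small that the entire run stays coherent. Some circuit advantages survive constant noise [10, 11], whereas Grover search does not survive a faulty oracle [6]. Hernández, Ranard and Riedel [7] and Galkowski and Zworski [8] show that decoherence keeps a quantum particle close to a classical diffusion for long times. Their bounds need more than a Lipschitz gradient and, to our knowledge, are not known to be sharp in the dimension. Noise thresholds for simulating spin chains are studied in [9].

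This leaves a basic question: *at what noise level does SQHD stop being more powerful than classical optimization?*

We answer it up to logarithmic factors for isotropic gradient noise. The advantage persists even when all $d$ coordinates decohere. Its source is diffraction. A classical particle feels the sum of many weak periodic forces, while a quantum particle can take the full momentum of just one of them.

## II. Result

Our contributions are the following.

- **Classical regime.** Above the noise threshold, SQHD is SGDM up to a small error in total variation.
- **Quantum regime.** Below the threshold, SQHD beats every classical algorithm on suitable smooth objectives.
- **Rate.** When the noise in one step is strong, the classical cost has matching exponents up to logarithms.
- **Explicit objectives.** With restarts, an advantage remains at every polynomial noise level without an oracle, unless factoring is classically easy.

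Appendix A gives the setting, and Appendices B–E give formal statements and proofs. We write $\tau=1/(\sigma\sqrt\eta)$ for the decoherence time. The *momentum schedule* has kinetic coefficient $(t+t_*)^{-2}$ and potential coefficient $2(t+t_*)$. These are the default SQHD coefficients of [1], with an offset $t_*$.

### A. The classical regime

**Theorem 1 (informal).** *Suppose $t_*\ge\tau$ or $\eta\ge\tau$. On every $L$-smooth finite sum, convex or not, and for polynomially many steps, the outputs of SQHD and SGDM are within total variation distance $O(\Lambda_*\log d)$.*

The formal theorem covers arbitrary schedules. For small $\Lambda_*$, it leaves no room for tunneling or any other quantum effect to raise the success probability appreciably.

### B. The quantum regime

**Theorem 2 (informal).** *Let $C\log d\le K\le d$. There are $L$-smooth objectives on which SQHD outputs an exact global minimizer with probability*
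$$\Omega\!\left(\min\left\{1,\frac{\Lambda_*^2}{K^4\log d}\right\}\right),$$
*while every classical algorithm needs $e^{\Omega(K)}$ queries to find an approximate one. If $\eta^3\sigma^2\ge1$, then $K^4$ improves to $K^2$.*

The classical algorithm may query exact values and derivatives of all orders. Three consequences follow.

1. At $\Lambda_*\ge\log^3d$ the advantage is superpolynomial with constant success probability. The hyperparameters used satisfy the hypotheses of Theorem 1, so the threshold is $\Lambda_*=\tilde\Theta(1)$.
2. Taking $K=d$ gives a $2^{\Omega(d)}$ separation at any polynomial noise level, after polynomially many restarts.
3. The construction also works with less noise. Hence it gives a $2^{\Omega(d)}$ separation, with constant success probability, for noiseless discrete-time QHD.

### C. The rate at which the advantage decays

**Theorem 3 (informal).** *If $\eta^3\sigma^2\ge1$, a classical algorithm samples the output of SQHD to error $\delta$ with $\exp\tilde O(1+\Lambda_*/\delta)$ queries.*

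Together with Theorem 2, this determines the worst-case classical cost at small constant error. It is $\exp\tilde\Theta\big(L\sqrt d/(\eta\sigma)^2\big)$ throughout $\log^3d\le\Lambda_*\le d$.

### D. Explicit objectives

**Theorem 4 (informal).** *At any polynomial noise level, integer factoring reduces to polynomially many runs of SQHD on efficiently computable $L$-smooth objectives.*

So unless factoring is classically easy, no efficient classical algorithm simulates SQHD to arbitrary inverse-polynomial error, even in the regime of Theorem 1.

## III. Method

### A. Wave packets

A *packet* is a state $\varphi(x)\propto\exp(-\zeta|x-\bar x|^2/2+i\bar p\cdot x)$ with $\operatorname{Re}\zeta>0$. Its *variance* is $\ell^2=1/(2\operatorname{Re}\zeta)$. Its Wigner function is the probability law
$$x\sim\mathcal N(\bar x,\ell^2I),\qquad p\,|\,x\sim\mathcal N\big(\bar p-\operatorname{Im}\zeta\,(x-\bar x),\ I/(4\ell^2)\big).\tag{1}$$
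We call $e^{-isp^2/2}$ a *flight* of duration $s$. *Noise of variance* $\kappa^2$ is the channel that applies $e^{-i\kappa g\cdot x}$ with $g\sim\mathcal N(0,I)$.

**Lemma 1.** *A flight of duration $s$ maps a packet to a packet, with $1/\zeta\mapsto1/\zeta+is$. Noise of variance $\kappa^2$ maps a packet to a mixture of packets, all with parameter $\zeta+2\kappa^2$. On Wigner functions, these operations act as the classical maps $x\mapsto x+sp$ and $p\mapsto p-\kappa g$.*

*Proof.* The first claim follows by Fourier transform. Noise multiplies the kernel $\varphi(x)\overline{\varphi(y)}$ by
$$e^{-\kappa^2|x-y|^2/2}\ \propto\ \int e^{-\kappa^2|x-z|^2}e^{-\kappa^2|y-z|^2}\,dz,$$
and each $e^{-\kappa^2|x-z|^2}\varphi(x)$ is a multiple of a packet. The last claim holds because both generators have degree at most two in $(x,p)$. ∎

This is the usual reading of dephasing as a position measurement [12]. Following [7], we compare the quantum and classical processes through a common mixture of packets. We linearize the force inside each packet, and the Gaussian Poincaré inequality bounds the error by $\ell^2L\sqrt d$. A pointwise Taylor estimate would give $\ell^2Ld$ and miss the threshold.

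### B. Diffraction

The hard objective contains a *ripple*, a random sum of $M=e^{\Theta(K)}$ plane waves with wave number $k$ and amplitude $M^{-1/2}$ each. Their directions are spread over $d$ dimensions, so the Hessian has norm only about $k^2/\sqrt d$. This is the same factor $\sqrt d$ as above.

To first order, the ripple deflects the quantum particle along a single hidden direction, by about $\sqrt K$ times the noise in that direction. We place the global minima where the deflected particle lands. A classical algorithm sees only an unstructured Gaussian field, as in Aaronson's Fourier sampling problems [13]. High-precision queries could isolate individual waves, so we rebuild the ripple from slightly perturbed local Taylor polynomials.

## IV. Discussion

*Noise model.* Theorems 1 and 3 allow arbitrary mini-batch noise, but require an independent isotropic Gaussian component in addition. A lower bound on the local gradient covariance would not suffice for our proofs. For example, periodic noise terms do not damp coherence between points one period apart. Theorem 2 also holds for a plain finite sum with $2d$ components.

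*Hard instances.* These are worst-case constructions. They use a moving initial packet and a chosen offset and stopping time. They show that Theorem 1 is sharp for the class of smooth objectives, and make no claim about typical training losses.

*Future directions.* For $\eta^3\sigma^2<1$ we determine the threshold but not the exact classical cost beyond it. Theorem 3 bounds queries and not running time. Position-dependent gradient noise remains to be treated.

## Appendix A: Problem Setting and Assumptions

A function on $\mathbb R^d$ is *$L$-smooth* if its gradient is $L$-Lipschitz. Let $f=\frac1m\sum_{i}f_i$ with each $f_i$ $L$-smooth. Step $j=0,\dots,N-1$ uses
$$F_j(x)=f_{\xi_j}(x)+\sigma g_j\cdot x,$$
where the indices $\xi_j$ are uniform, $g_j\sim\mathcal N(0,I)$, and all are independent.

SQHD [1, Algorithm 1] starts from a packet with parameter $\zeta_0>0$, applies
$$e^{-ia_jp^2/4}\,e^{-ib_jF_j}\,e^{-ia_jp^2/4}$$
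for each $j$, and measures position. The learning rate is absorbed into $a_j,b_j>0$. Step $j$ contains noise of variance $\kappa_j^2$, where $\kappa_j=\sigma b_j$.

SGDM is the corresponding momentum method in leapfrog form. It draws $(x,p)$ from (1), applies
$$x\leftarrow x+\tfrac{a_j}2p,\qquad p\leftarrow p-b_j\nabla F_j(x),\qquad x\leftarrow x+\tfrac{a_j}2p$$
for each $j$, and outputs $x$.

The momentum schedule is
$$a_j=\eta/t_j^2,\qquad b_j=2\eta t_j,\qquad t_j=t_*+(j+\tfrac12)\eta .$$
For every $t_*\ge0$ it satisfies
$$\eta\sum_{j<N}1/t_j\le2+\ln N.\tag{2}$$
Note that $\Lambda_*=L\sqrt d\,\tau^2/\max\{\tau,\eta\}$, and that $\eta\ge\tau$ is equivalent to $\eta^3\sigma^2\ge1$.

The *relative error* of $x$ is $(f(x)-\inf f)/(\sup f-\inf f)$. A parameter is *polynomially bounded* if it lies in $[d^{-C_0},d^{C_0}]$ for a fixed $C_0$. We assume this of $\eta,\sigma,L$ and take $d$ large. Constants $c,C>0$ may depend on $C_0$.

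## Appendix B: Formal Statement and Proof of the Correspondence Result

Starting from $\zeta_0$, apply the updates of Lemma 1 for each half flight and each noise. Let $\ell_j^2$ be the variance just after the noise of step $j$. It is deterministic and independent of $f$.

**Theorem 1.** *For every schedule, the outputs of SQHD and SGDM have total variation distance at most $2\Lambda$, where*
$$\Lambda=L\sqrt d\sum_{j<N}b_j\ell_j^2 .$$
*For the momentum schedule with $N$ polynomially bounded, $\Lambda\le C\Lambda_*\log d$ in each of these cases:*

*(a) $\eta\ge\tau$;*

*(b) $t_*\ge\tau$, and $t_*,\zeta_0$ are polynomially bounded.*

**Lemma 2.** *Let $\varphi$ be a packet of variance $\ell^2$ and let $f$ be $L$-smooth. Let $\bar f$ be the affine function with the same mean value and mean gradient as $f$ under $|\varphi|^2$. Then*
$$\|(e^{-ibf}-e^{-ib\bar f})\varphi\|\le b\ell^2L\sqrt d .$$
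*The images of the law (1) under $p\mapsto p-b\nabla f(x)$ and $p\mapsto p-b\nabla\bar f$ are within the same bound in total variation.*

*Proof.* Put $r=f-\bar f$. Both $r$ and $\nabla r$ have mean zero. Two applications of the Gaussian Poincaré inequality give
$$\mathbb Er^2\le\ell^2\,\mathbb E|\nabla r|^2\le\ell^4\,\mathbb E\|\nabla^2f\|_F^2\le\ell^4L^2d .$$
This proves the first claim. Given $x$, the two classical momenta are Gaussian with covariance $I/(4\ell^2)$, and their means differ by $b\nabla r(x)$. The relative entropy is therefore $2b^2\ell^2\,\mathbb E|\nabla r|^2\le2b^2\ell^4L^2d$. Pinsker's inequality gives the second claim. ∎

*Proof of Theorem 1.* Define a random sequence of packets. In step $j$, apply the half flight, draw a packet from the mixture in Lemma 1, apply $e^{-ib_j\bar f_{\xi_j}}$, and apply the second half flight. Here $\bar f_{\xi_j}$ is computed for the packet just drawn. An affine phase leaves $\zeta$ unchanged, so this packet has variance $\ell_j^2$.

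Let $\tilde\rho_j$ be the average state after $j$ steps, and let $\tilde\mu_j$ be its Wigner law. By Lemmas 1 and 2, one SQHD step maps $\tilde\rho_j$ to within trace distance $b_j\ell_j^2L\sqrt d$ of $\tilde\rho_{j+1}$. One SGDM step maps $\tilde\mu_j$ to within the same total variation distance of $\tilde\mu_{j+1}$. Channels and Markov kernels are contractions, so each process ends within $\Lambda$ of its comparison object. Since $\tilde\rho_N$ and $\tilde\mu_N$ have the same position marginal, the bound $2\Lambda$ follows.

In case (a), $\ell_j^2\le1/(4\kappa_j^2)$ and (2) give $\Lambda\le\Lambda_*(2+\ln N)/8$.

In case (b) we may assume $\eta<\tau$. Write $\zeta=-iZ/X$, starting from $(X,Z)=(1,i\zeta_0)$. A flight adds $sZ$ to $X$, and noise adds $2i\kappa^2X$ to $Z$. The quantity
$$\Omega=\operatorname{Im}(Z\bar X)=|X|^2\operatorname{Re}\zeta$$
is unchanged by flights and increases by $2\kappa^2|X|^2$ under noise. If $\Omega_j$ is its value after $j$ steps, then
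$$4\kappa_j^2\ell_j^2=1-\Omega_j/\Omega_{j+1}\le\ln(\Omega_{j+1}/\Omega_j).$$

Let $E=t|X|/\sqrt\tau+\sqrt\tau|Z|/t$, with $t=t_*$ initially and $t=t_j$ during step $j$. Each half flight multiplies $E$ by at most $1+\eta/(2\tau)$. The noise multiplies it by at most $1+8\eta/\tau$, and the change of $t$ by at most $1+\eta/\tau$. As $\Omega\le E^2/4$, for every $n\le N$,
$$\sum_{j<n}4\kappa_j^2\ell_j^2\le\frac{20n\eta}{\tau}+\mu,\qquad \mu=\ln\frac{E_{\rm init}^2}{4\zeta_0}=O(\log d).$$
Now $b_j\ell_j^2=\tau^2\kappa_j^2\ell_j^2/(2t_j)$, and $1/t_j$ is decreasing. Summation by parts and (2) give
$$\sum_jb_j\ell_j^2\le\frac{\tau^2}8\Big(\frac\mu{t_*}+\frac{20(2+\ln N)}\tau\Big)=O(\tau\log d).\qquad∎$$

## Appendix C: Formal Statement and Proof of the Separation Result

**Theorem 2.** *Let $N=\lceil\tau/\eta\rceil$, $t_*=N\eta$ and $C\log d\le K\le d$. Let $\alpha$ be polynomially bounded, with*
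$$\alpha\le c\min\Big\{1,\ \frac{\Lambda_*}{K\min\{K,N\}\sqrt{\log d}}\Big\}.\tag{3}$$
*There are an initial packet with $\zeta_0=t_*$ and a distribution over bounded, $C^\infty$, $L$-smooth objectives with the following properties.*

*(i) On each objective, $N$ steps of SQHD with $F_j=f+\sigma g_j\cdot x$ output a global minimizer with probability at least $\alpha^2/4$. This holds for any independent centered $g_j$ with covariance at most $I$.*

*(ii) A classical algorithm making at most $e^{cK}$ queries finds a point of relative error below $d^{-2}$ with probability at most $e^{-cK}$. Each query may return the value and all derivatives of $f$ at a point.*

*If also $\alpha\le\min\{1,\Lambda_*\}/d^3$, then $d^{-2}$ can be replaced by $0.99$.*

Part (i) includes $g_j=0$, which is QHD. It also includes the finite sum with components $f\pm\sigma\sqrt d\,x_i$.

We work in dimension $d+1$, which changes only constants, and write $x=(x_0,y)$. Multiply positions by $\sqrt{t_*}$ and the objective by $t_*^2$. Put $s=t_*/\tau\ge1$, and note that $s\le2$ when $N\ge2$. In the new units,
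$$\zeta_0=1,\qquad a_j\in\Big[\frac1{4N},\frac1N\Big],\qquad b_j\in\Big[\frac2N,\frac4N\Big],\qquad\sum_jb_j=3,\qquad\kappa_j^2\le\frac{16s^2}N .$$
The permitted smoothness becomes $L'=Lt_*\ge\Lambda_*s^2/(2\sqrt d)$.

For $j<N$, let $S_j=\sum_{l<j}a_l+a_j/2$ be the flight time before the $j$-th potential. Let $S_N=\sum_la_l$. Then $\frac18\le S_N-S_0\le1$, and consecutive $S_j$ differ by at least $1/(8N)$.

We use the interaction picture of the flights and the noise, conditional on the $g_j$. The $y$-position operators are
$$Y_j=y+S_jp-\nu_j,\qquad\nu_j=\sum_{l<j}(S_j-S_l)\kappa_lg_l,$$
where $g_l$ is restricted to the $y$-coordinates. The output is a measurement of $Y_N$.

Let $\varphi$ be the centered packet in $y$, and write $\|\cdot\|_g=(\mathbb E_g\|\cdot\|^2)^{1/2}$. For every unit vector $v$,
$$\mathbb E(v\cdot\nu_j)^2\le16s^2(S_j-S_0)^2,\qquad\|(v\cdot Y_j)\varphi\|_g^2\le17s^2.\tag{4}$$

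The coordinate $x_0$ serves as a clock, which switches off part of the potential after $J$ steps.

**Lemma 3.** *Let $1\le J\le N$. Let $V,W$ be $C^\infty$ and $(L'/3)$-smooth, with $|V|\le H$ and $0\le W\le D$. Assume $H$ and $\sup|\nabla V|$ are at most polynomial in $d$. Define*
$$\Psi=\prod_{j=N-1}^{0}\exp\big(-ib_j(\mathbf 1_{j<J}V-W)(Y_j)\big)\varphi,\qquad\Pi=\mathbf 1[W(Y_N)=D].$$
*Let $\omega:\mathbb R\to[0,1]$ be a smooth step equal to $1$ up to $S_{J-1}+\frac1{24N}$ and to $0$ from $S_J-\frac1{24N}$. For any inverse polynomial $\epsilon$ and a large enough polynomial $P$, the function*
$$f(x_0,y)=\omega(x_0/P)\,(V(y)+H)-W(y)$$
*is $L'$-smooth. It takes values in $[-D,2H]$ and is nonnegative where $W=0$. SQHD started at the origin with mean momentum $Pe_0$ outputs a point with $f=-D$ with probability at least $(\|\Pi\Psi\|_g-\epsilon)_+^2$.*

*Proof.* The claims about values are immediate. Hessian terms containing derivatives of $\omega$ are $O(\mathrm{poly}(d)/P)$.

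Compare SQHD with the evolution in which $\omega(x_0/P)$ is replaced in step $j$ by $\omega(S_j)$. There, conditional on the noise, the clock decouples and the $y$-state is $\Psi$ up to a phase. As in (4), the clock deviates from $PS_j$ with second moment at most $17s^2$. By Chebyshev's inequality, the part of the state on which $\omega(x_0/P)\ne\omega(S_j)$ has norm $O(Ns/P)$. The two evolutions therefore differ by $O(N^2s/P)$. At the final measurement $\omega(S_N)=0$, so $W=D$ implies $f=-D$, up to an error of the same size. ∎

**The ripple.** Let $c_1,c_2$ be small constants and $C_1$ a large constant, to be fixed below. Put $c_0=2^{-14}C_1^{-2}$ and
$$J=\lceil c_1N/K\rceil,\qquad A=\frac{\alpha}{\sum_{j<J}b_j}\le C\alpha\min\{K,N\},\qquad k=s\sqrt K,\qquad M=\lceil e^{c_0K}\rceil .$$
The constant in $K\ge C\log d$ is chosen last. Thus $M$ exceeds every fixed polynomial that appears below.

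Draw $w_1,\dots,w_M$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. With independent standard Gaussians $\gamma_i,\gamma_i'$, set
$$G(y)=M^{-1/2}\sum_{i}\big(\gamma_i\cos(kw_i\cdot y)+\gamma_i'\sin(kw_i\cdot y)\big)=\sum_wz_we^{ikw\cdot y}.$$
Here $w$ ranges over the list of the $2M$ vectors $\pm w_i$. The coefficients $z_w$ are orthogonal random variables with $\mathbb E|z_w|^2=1/(2M)$. So for vectors $\psi_w$ independent of the Gaussians,
$$\mathbb E_\gamma\Big\|\sum_wz_w\psi_w\Big\|^2=\operatorname{avg}_w\|\psi_w\|^2.\tag{5}$$
Let $\beta:\mathbb R^d\to[0,1]$ be a smooth radial cutoff, equal to $1$ on the unit ball and $0$ outside radius $2$. Put $R=ds$ and $V^\circ(y)=A\beta(y/R)G(y)$.

To hide the fine structure of $G$, take $d+1$ cubic grids of mesh $h$, shifted by $\frac{rh}{d+1}(1,\dots,1)$ for $r=0,\dots,d$. Each coordinate of a point is closer than $\frac h{2(d+1)}$ to a cube face in at most one grid. Hence in some grid the point is at least that far from all faces. Normalizing product bumps gives a smooth partition of unity $\{\pi_Q\}$ such that:

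- each $\pi_Q$ is supported in the interior of its cube $Q$;
- at most $d+1$ of them are nonzero near any point;
- $\|\nabla^j\pi_Q\|\le(\mathrm{poly}(d)/h)^j$ for $j\le2$.

Let $T_Q$ be the second-order Taylor polynomial of $G$ at the center of $Q$, with independent $\mathcal N(0,h^8)$ noise added to each coefficient. Define
$$V(y)=A\,\beta(y/R)\sum_Q\pi_Q(y)T_Q(y).$$

**Lemma 4.** *For a small enough inverse polynomial $h$, the following hold with probability at least $0.99$:*
$$|V|\le H:=CA\sqrt{d\log d},\qquad|V-V^\circ|\le A/d,\qquad|\nabla V|\le\mathrm{poly}(d),\qquad\|\nabla^2V\|\le L'/3 .$$

*Proof.* By Hoeffding's inequality, with probability $1-o(1)$ every entry of the empirical fourth-moment tensor of the $w_i$ is within $d^{-4}$ of its mean. Then for all unit vectors $v$,
$$\operatorname{avg}_i(w_i\cdot v)^4\le3d^{-2}+d^{-4}\|v\|_1^4\le4d^{-2}.$$

Condition on such $w_i$. For $j\le3$, consider the Gaussian process $\partial_v^jG(y)$, indexed by $|y|\le3R$ and $|v|=1$. Its standard deviation is at most $k^j$, and at most $2k^2/d$ when $j=2$. Its canonical metric is at most $\mathrm{poly}(d)$ times the Euclidean metric. By Dudley's entropy bound and Markov's inequality, with probability $0.995$ each supremum is at most $C\sqrt{d\log d}$ times the stated deviation bound.

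Only $e^{O(d\log d)}$ cubes meet the ball of radius $2R$. With probability $1-o(1)$, all their noise terms are at most $h^3$. On each such cube,
$$\|\nabla^j(T_Q-G)\|\le\mathrm{poly}(d)\,h^{3-j}\qquad(j\le2).$$
Thus $\sum_Q\pi_Q(T_Q-G)$ has $C^2$ norm at most $\mathrm{poly}(d)\,h$ on that ball, where the polynomial does not depend on $h$. Choose $h$ to make this at most $1/d$.

The first three bounds follow. Since $R\ge d$, the product rule gives $\|\nabla^2V\|\le CAk^2\sqrt{(\log d)/d}$. By (3), this is at most $L'/3$. ∎

**The wells.** Put
$$u=(S_N-S_0)k\in[k/8,k],\qquad R_1=C_1s\sqrt d,\qquad\lambda=8\ln(2M),\qquad D=c_2\min\{1,\Lambda_*/\sqrt d\}.$$
Let $\theta:\mathbb R\to[0,1]$ be a smooth step, equal to $0$ below $3/8$ and $1$ above $1/2$. Define
$$W(y)=D\,\beta(y/R_1)\,\theta(q(y)),\qquad q(y)=\lambda^{-1}\ln\sum_we^{\lambda w\cdot y/u}.$$

**Lemma 5.** *For small $c_2$, $W$ is $(L'/3)$-smooth. It equals $D$ whenever $|y|\le R_1$ and $w\cdot y\ge u/2$ for some $w$. For each fixed $y$,*
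$$\Pr[y\in\operatorname{supp}W]\le4e^{-c_0K}.\tag{6}$$

*Proof.* We have $|\nabla q|\le1/u$ and $\|\nabla^2q\|\le\lambda/u^2$. Hence $\|\nabla^2W\|\le CD/s^2\le L'/3$.

Next, $0\le q(y)-\max_ww\cdot y/u\le1/8$, which gives the second claim. It also shows that a point of the support has $|y|\le2R_1$ and $w\cdot y\ge u/4$ for some $w$. By Hoeffding's inequality, this has probability at most
$$2M\exp\big(-u^2d/(128R_1^2)\big)\le2Me^{-2c_0K}.\qquad∎$$

*Proof of Theorem 2.* Let $f$ be given by Lemma 3.

**Quantum success.** Write $\|\cdot\|_*$ for the root-mean-square norm over both the noise and the random objective. We first analyze $\Psi$ with $V^\circ$ in place of $V$. We claim that it is close to $\varphi-i\alpha\Phi$, where $\Phi=G(Y_0)\varphi$. There are four errors.

1. *Removing the wells.* Since $\|V^\circ(Y_j)\varphi\|_*\le A$, the evolution without $W$ stays within $\alpha$ of $\varphi$. By (6), $\|W(Y_j)\varphi\|_*\le2De^{-c_0K/2}\le D\alpha$. Removing $W$ therefore costs at most $\sum_jb_j\cdot2D\alpha\le6c_2\alpha$.

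2. *Expanding to first order.* Each $V^\circ(Y_j)$ is $AM^{-1/2}$ times a sum of $2M$ contractions with standard Gaussian coefficients. Wick's formula gives $\|V^\circ(Y_j)V^\circ(Y_l)\varphi\|_*^2\le12A^4$. Applying Duhamel's formula twice, the state is within $2\alpha^2$ of $\varphi-i\sum_{j<J}b_jV^\circ(Y_j)\varphi$.

3. *Removing the cutoff.* By (4) and (5), replacing $V^\circ$ by $AG$ in this sum costs at most $\alpha\sqrt{17d}\,s/R=O(\alpha/\sqrt d)$.

4. *Replacing $Y_j$ by $Y_0$.* There is nothing to do if $J=1$. Otherwise $s\le2$, and $\Delta:=S_j-S_0\le c_1/K$ for $j<J$. The Weyl relation gives
$$e^{ikw\cdot Y_j}=e^{ikw\cdot Y_0}\,e^{ikw\cdot(\Delta p-\nu_j)}\,e^{ik^2\Delta/2}.$$
By (4), the last two factors move $\varphi$ by at most $k\Delta(1+4s)+k^2\Delta/2\le20c_1$. By (5), the total cost is at most $20c_1\alpha$.

Next we locate $\Phi$. In the state $e^{ikw\cdot Y_0}\varphi$, the law of $Y_N$ is its law in $\varphi$ shifted by $uw$. Lemma 5, (4), (5) and Chebyshev's inequality give
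$$\|(1-\Pi)\Phi\|_*^2\le\frac CK+\frac{17}{(C_1-1)^2}.$$
Also $\|\Pi\varphi\|_*\le2e^{-c_0K/2}$ by (6). Choose $C_1$ large and $c,c_1,c_2$ small. Markov's inequality then shows that, with probability at least $0.99$ over the objective,
$$\|\Psi-\varphi+i\alpha\Phi\|_g+\alpha\|(1-\Pi)\Phi\|_g+\|\Pi\varphi\|_g\le\alpha/10 .$$

Since $\mathbb E\|\Phi\|^2=1$ and $\mathbb E\|\Phi\|^4\le3$, the Paley–Zygmund inequality gives $\|\Phi\|^2\ge1/2$ with probability at least $1/12$. These two events and that of Lemma 4 hold together with probability at least $1/20$. The hard distribution is the construction conditioned on all three.

Restoring $V$ changes $\Psi$ by at most $\alpha/d$. Hence
$$\|\Pi\Psi\|_g\ge\alpha/\sqrt2-\alpha/10-\alpha/d .$$
Lemma 3 with $\epsilon=\alpha/100$ proves (i).

**The gap.** We have $\min f=-D$ and $\sup f\le2H$. By (3),
$$H\le C\min\{d^{3/2}\sqrt{\log d},\ \Lambda_*\sqrt d\},$$
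so $H/D=o(d^2)$. If $\alpha\le\min\{1,\Lambda_*\}/d^3$, then $A\le C\alpha d$ gives $H/D=o(1)$. In both cases, a point with the relative error stated in (ii) has $f<0$. Its $y$-coordinate therefore lies in $\operatorname{supp}W$.

**Classical failure.** We may drop the conditioning at the cost of a factor $20$. We may also assume that the algorithm is deterministic and queries its own output. Until it first queries a point of $\operatorname{supp}W$, it behaves as if $W=0$. It suffices to bound the probability that the run with $W=0$ queries that set.

In this run, a query is answered by the coefficients of at most $d+1$ polynomials $T_Q$. With $n_0$ queries, the algorithm reads at most $n=n_0(d+1)^3$ distinct coefficients. We pad it to read exactly $n$.

Consider an *ideal* experiment in which $G$ is replaced by a Gaussian field independent of the $w_i$. Its covariance is the mean of $\cos(kw\cdot(y-y'))$ over all $w\in\{\pm d^{-1/2}\}^d$. The queries are then independent of $W$. By (6), they hit its support with probability at most $4n_0e^{-c_0K}$.

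In the real experiment, the coefficients are jointly Gaussian given the $w_i$. Apart from the added noise, each covariance is an average of $M$ independent terms bounded by $k^4$, and its mean is the ideal covariance. There are $e^{O(d\log d)}$ pairs of coefficients. By Hoeffding's inequality, all covariances are within $M^{-1/3}$ of their ideal values, except with probability $e^{-c_0K}$. Fix such $w_i$.

A transcript $z\in\mathbb R^n$ determines which coefficients were read. Its density in each experiment is the joint Gaussian density of those coefficients. Let $\Sigma$ and $\Sigma'$ be their ideal and real covariance matrices. The added noise gives $\Sigma\succeq h^8I$, so
$$(1-r)\Sigma\preceq\Sigma'\preceq(1+r)\Sigma,\qquad r=nM^{-1/3}h^{-8}.$$
For $r\le1/2$, the logarithm of the ratio of the ideal density to the real density is at most $nr/2+r\,z^{\mathsf T}\Sigma^{-1}z$.

In the ideal experiment, $z^{\mathsf T}\Sigma^{-1}z$ is the sum of the squares of $n$ standardized Gaussian innovations. Its mean is $n$ even though the reads are adaptive. The relative entropy is thus at most $2nr$, and the total variation distance is at most $nM^{-1/6}h^{-4}$.

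For $n_0\le M^{1/20}$, all of these error terms are $e^{-\Omega(K)}$. This proves (ii). ∎

## Appendix D: Formal Statement and Proof of the Simulation Result

**Theorem 3.** *Use the momentum schedule with any $t_*\ge0$, and suppose $\eta^3\sigma^2\ge1$. Let $n=\lceil\Lambda_*(2+\ln N)/\delta\rceil$. A classical algorithm with unrestricted computation samples the output of SQHD within total variation distance $\delta$, using $Nd^{O(n)}$ value and gradient queries to the components.*

*Proof.* Noise commutes with the potential, so we may split the noise of step $j$ into three parts of variance $\kappa_j^2/3$. Place two parts before the potential and one after it.

Consider the last part of step $j$, the flight of duration $S=(a_j+a_{j+1})/2$, and the first part of step $j+1$. Together they equal the flight followed by a Gaussian displacement in phase space. Its covariance in each coordinate is
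$$\Gamma=\frac{\kappa_j^2}3\begin{pmatrix}S^2&S\\S&1\end{pmatrix}+\frac{\kappa_{j+1}^2}3\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
Since $S\ge\sqrt{a_ja_{j+1}}$,
$$\sqrt{\det\Gamma}=S\kappa_j\kappa_{j+1}/3\ge4\eta^3\sigma^2/3\ge1 .$$

The matrix $\Gamma_0=\Gamma/(2\sqrt{\det\Gamma})$ has determinant $1/4$, so it is the covariance of a packet. Moreover $\Gamma\succeq2\Gamma_0$. We use the standard fact that a Gaussian displacement of covariance $2\Gamma_0$ is a measure-and-prepare channel [14]. It measures in the family of phase-space translates of that packet and prepares the translate observed.

The remaining displacement maps packets to packets. By Lemma 1, the second part of the noise then yields packets of variance $\ell^2\le3/(4\kappa_{j+1}^2)$. The corresponding bound also holds in step $0$.

SQHD is therefore a Markov chain on classical descriptions of packets. Each transition applies $e^{-ib_jf_{\xi_j}}$ to a known packet and then performs a known measurement. Replacing $f_{\xi_j}$ by an estimate changes the transition law by at most $b_j$ times the $L^2$ error under that packet.

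To form the estimate, write $x=\bar x+\ell z$ with $z$ standard Gaussian. Let $r(z)$ be $f_{\xi_j}$ minus its tangent plane at $\bar x$, and let $\hat r_\nu$ be its orthonormal Hermite coefficients. Then
$$\sum_\nu|\nu|(|\nu|-1)\,\hat r_\nu^2=\mathbb E\|\nabla_z^2r\|_F^2\le\ell^4L^2d .$$
So the degrees above $n$ contribute squared error at most $\ell^4L^2d/n^2$.

Estimate the at most $(d+1)^n$ remaining coefficients by sample means. The bound $|r|\le L\ell^2|z|^2/2$ gives $\|r\|_4\le2L\ell^2d$. By Gaussian hypercontractivity, each Hermite polynomial involved has $L^4$ norm at most $3^{n/2}$. Hence $4dn^2(3d+3)^n$ samples give total expected squared error at most $\ell^4L^2d/n^2$.

Summing over transitions and using (2), the total variation error is at most
$$\sum_jb_j\cdot\frac3{4\sigma^2b_j^2}\cdot\frac{\sqrt2L\sqrt d}n\le\frac{\Lambda_*(2+\ln N)}n\le\delta.\qquad∎$$

## Appendix E: Formal Statement and Proof of the Factoring Result

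**Theorem 4.** *Let $\eta,\sigma,L$ be polynomially bounded rationals. Let $a\not\equiv1$ be a unit modulo $q$, and let $d\ge2\log_2q+4$. In randomized polynomial time one can construct a polynomial-time computable, $C^\infty$, $L$-smooth objective on $\mathbb R^{d+1}$ and an initial packet such that:*

*(i) every global minimizer yields, in polynomial time, an integer $0<r'<q$ with $a^{r'}\equiv1\pmod q$;*

*(ii) SQHD with the schedule of Theorem 2 outputs a global minimizer with probability $1/\mathrm{poly}(d)$, averaged over the construction.*

Finding such an $r'$ for random $a$ suffices to factor $q$ [15]. The proof realizes the order-finding algorithms of Shor and Kitaev [15, 16] as a single diffraction.

*Proof.* Use the units of Appendix C and Lemma 3 with $J=1$. Put $h=1/(d^2s)$ and $S=S_N-S_0$. Let $r$ be the order of $a$.

**The ripple.** Define $e(y)=\sum_{i=1}^d2^{i-1}\lfloor y_i/h\rfloor$. Let $B$ be a smooth, $\mathbb Z^d$-periodic product bump with values in $[0,1]$. It vanishes near the integer hyperplanes and equals $1$ at distance at least $1/(100d)$ from all of them. For a uniform bit string $v$, set
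$$G(y)=B(y/h)\,(-1)^{v\cdot\operatorname{bin}(a^{e(y)}\bmod q)},\qquad V=\alpha G/b_0 .$$

**The wells.** For a fraction $t\in[0,1)$ with reduced denominator less than $q$, let
$$c(t)=(2^{i-1}t)_{i\le d}\in(\mathbb R/\mathbb Z)^d.$$
Distinct such fractions differ by at least $q^{-2}$ modulo $1$. By repeated doubling, their codewords differ by at least $1/4$ in some coordinate.

Call $t$ *valid* if its reduced denominator $r'$ satisfies $a^{r'}\equiv1$. The fraction $0$ is not valid. Around each valid codeword place a product bump, equal to $1$ within coordinate distance $1/32$ and supported within $1/16$. Let $W(y)$ be $D=\alpha^2$ times the sum of these bumps, evaluated at $hy/(2\pi S)\bmod1$.

The supports are disjoint. From a point within $1/16$ of $c(t)$, Kitaev's bit-by-bit reconstruction finds $t$ to accuracy $2^{-d}$, and continued fractions recover it exactly. Validity is checked by modular exponentiation. So $W$ is efficiently computable, and every point with $W>0$ yields $r'$.

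Take $\alpha\le d^{-2}$ to be an inverse polynomial small enough that $V$ and $W$ are $(L'/3)$-smooth. The objective of Lemma 3 then satisfies (i).

**Success probability.** Since $|G|\le1$ and $\sum_jb_j=3$,
$$\Psi=\varphi-i\alpha\Phi+O(\alpha^2),\qquad\Phi=G(Y_0)\varphi .$$
Every point of a well has a coordinate of size at least $1/(8h)$. Gaussian tails therefore give $\|\Pi\varphi\|_g\le e^{-d}$.

Averaging $|\Phi\rangle\langle\Phi|$ over $v$ keeps exactly the pairs of positions with $e(y)\equiv e(y')\pmod r$. The average is thus the uniform mixture, over $l\in\mathbb Z_r$, of the vectors
$$\Phi_l=B(Y_0/h)\,e^{2\pi i\,l\,e(Y_0)/r}\varphi .$$
Each has squared norm at least $0.9$, because $B(Y_0/h)=1$ with at least that probability in the state $\varphi$.

Translating $Y_0$ by $h$ in coordinate $n$ multiplies the prefactor of $\varphi$ by $e^{2\pi i\,c(l/r)_n}$. It moves $\varphi$ by at most $h$. Since $Y_N=Y_0+Sp-\nu_N$, the Weyl relation and (4) give
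$$\big\|\big(e^{ih(Y_N)_n/S}-e^{2\pi i\,c(l/r)_n}\big)\Phi_l\big\|_g=O(hs)=O(d^{-2}).$$
By Chebyshev's inequality and a union bound over coordinates, $\Phi_l$ has weight at least $1/2$ on outputs within $1/32$ of $c(l/r)$.

If $\gcd(l,r)=1$, then $l/r$ is valid. The fraction of such $l$ is at least $1/(1+\log_2r)\ge1/d$. Hence $\mathbb E_v\|\Pi\Phi\|_g^2\ge1/(2d)$. Lemma 3 with $\epsilon=\alpha^2$ now gives success probability $\Omega(\alpha^2/d)$, which proves (ii). ∎
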